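# The Price of Misspecification in Zero Noise Batch Experiment Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A pooled genetic screen tests perturbations in a few large batches, guided by a model class that is only approximately correct. Pacchiano, Wulsin, Barton and Voloch modeled this as a noiseless batch bandit problem. For $n$ queries in batches of size $b$, Eluder dimension $d$ and known misspecification $\omega$, they proved the regret bound $\mathcal O(db+\sqrt d\,\omega n)$. We give an algorithm that does not know $\omega$ and has regret $(2+\sqrt{2(1+\eta)d})\,\omega n+\mathcal O(d+b/\eta)$ for any $\eta\in(0,1]$. The factor $\sqrt{2d}$ is asymptotically optimal, including its constant, at horizons subexponential in $d$. At longer horizons it can be beaten: the minimax factor is of order $1+\sqrt d\,n^{-\Theta(1/d)}$, and it tends to $2$. A learner that does not know $\omega$ can obtain this improvement only by paying a burn-in exponential in $d$.

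## 1 Introduction

An experimenter searching for gene knockouts with a strong phenotype can test many candidates at once, but can afford only a few rounds. She chooses each batch with a regression model. Two costs matter: the cost of committing to a batch before seeing its responses, and the cost of using an incorrect model.

Pacchiano et al. (2023) bound both costs for their Optimistic Arm Elimination ($\mathrm{OAE}$) algorithm. Their Theorem 4.1 gives regret $\mathcal O(db+\sqrt d\,\omega n)$ after $T$ batches, where $n=Tb$. We call the first term the *burn-in* and the coefficient of $\omega n$ the *amplification*.

In this work we introduce a variant, $\mathrm{OAE\text{-}Core}$. It reduces the burn-in to the optimal $\mathcal O(d+b)$ and needs no knowledge of $\omega$. The analysis shows that the models that successively mislead the learner form a code in the cube $[-1,1]^d$. Such codes have bounded size when their minimum distance exceeds $\sqrt{2d}$ by a constant factor. This is the source of the sharp constant. They have finite size at every positive distance, which is why the amplification eventually falls to $2$.

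We complement these results with lower bounds built from random function classes. Together they determine the minimax regret for all $d,b,T,\omega$, up to absolute constants in the prefactor and in one exponent. They also determine, in the same sense, the trade-off between burn-in and amplification when $\omega$ is unknown.

## 2 Related Work

**Bayesian Optimization.** $\mathrm{GP\text{-}BUCB}$ (Desautels et al., 2014) diversifies a batch by updating uncertainties before the responses arrive. Contal et al. (2013) charge the uncertainty of one round to the points chosen in the preceding batch. We adapt both ideas. Takeno and Iwazaki (2026) obtain additive batch penalties for well-specified Gaussian process bandits.

**Parallel Bandits.** The Eluder dimension is due to Russo and Van Roy (2013). The parallel analyses of Chan et al. (2021) and Pacchiano et al. (2023) multiply it by the batch size. The latter paper leaves guarantees for diversity seeking batches open. Pacchiano, Lee and Brunskill (2024) use the Eluder dimension to plan experiments without observing responses.

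**Misspecified Bandits.** Amplification $\mathcal O(\sqrt d)$ is attainable with few queries for linear classes (Van Roy and Dong, 2019; Lattimore et al., 2020) and for Eluder classes (Du et al., 2020b). For known $\omega$, querying a maximal independent sequence and then acting greedily gives regret $\mathcal O(d+b+\sqrt d\,\omega n)$. We regard this bound as implicit in those works and take it as the benchmark to beat. Foster et al. (2020) adapt to unknown misspecification in sequential contextual bandits, including linear ones. Maran and Szepesvári (2026) reduce the amplification for certain kernel classes. Our upper bounds assume only a bound on the Eluder dimension.

**Lower Bounds.** Du et al. (2020a) and Lattimore et al. (2020) use the misspecification to erase all information about a hidden good arm. For linear classes in dimension $p$, this forces amplification of order $\sqrt{p/\log n}$. Du et al. (2020b) deduce that $\sqrt d$ is tight up to logarithmic factors at polynomial budgets. We use the same hiding device with nonlinear classes, which removes the logarithms and identifies the constant. Our Lemma A.3 is related in spirit to determinant arguments for nearly triangular matrices, such as that of Milo (2026).

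## 3 Problem Definition

Let $\mathcal A$ be a finite set of at least $n=Tb$ arms. The learner knows a class $\mathcal F\subseteq[0,1]^{\mathcal A}$. The unknown response $y_\star:\mathcal A\to[0,1]$ satisfies $\|y_\star-f_\star\|_\infty\le\omega$ for some $f_\star\in\mathcal F$.

In round $t$ the learner selects a set $B_t$ of $b$ arms from the unqueried arms $\mathcal U_t$ and observes their exact responses. As in Pacchiano et al. (2023),
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{\mathcal B\subseteq\mathcal U_t,\,|\mathcal B|=b}\ \sum_{a\in\mathcal B}y_\star(a)-\sum_{a\in B_t}y_\star(a)\Big).
$$

Write $\|g\|_Z^2=\sum_{a\in Z}g(a)^2$. An arm $a$ is *$\epsilon$-independent* of $Z$ if some pair $f,f'\in\mathcal F$, called a witness, satisfies
$$\|f-f'\|_Z\le\epsilon<|f(a)-f'(a)|.$$
Otherwise $a$ is *$\epsilon$-dependent* on $Z$. A sequence is $\epsilon$-independent if each element is $\epsilon$-independent of its predecessors. The *Eluder dimension* $\dim_E(\mathcal F,\alpha)$ is the largest length of such a sequence over all $\epsilon\ge\alpha$. It does not increase when arms are duplicated, or when arms or functions are removed.

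**Evaluation.** For an integer $d\ge1$, the minimax regret is
$$
\mathcal R=\mathcal R(d,b,T,\omega)=\sup_{(\mathcal A,\mathcal F):\ \dim_E(\mathcal F,0)\le d}\ \inf_{\mathrm{Alg}}\ \sup_{y_\star}\ \mathbb E[\mathrm{Reg}(T)].
$$
Here the algorithm may be randomized and may know $\omega$. Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Optimistic Arm Elimination with Cores

We number the queries $a_1,\dots,a_n$ and write $s(j)$ for the first index of the batch containing $j$. When $a_j$ is chosen, the responses of $a_i$ are known exactly for $i<s(j)$.

### 4.1 Optimism through a Sup-Norm Penalty

For a parameter $\lambda>1$, define
$$
\ell_j(f)=\max_{i<s(j)}|f(a_i)-y_\star(a_i)|,\qquad U_j(a)=\sup_{f\in\mathcal F}\big(f(a)-\lambda\ell_j(f)\big)_+ .
$$
An empty maximum equals $0$. The penalty replaces the least squares constraint of $\mathrm{OAE}$, whose radius depends on $\omega$.

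### 4.2 Diversity via Cores

For each scale $\epsilon>0$ we maintain a *core*. Set $P_1(\epsilon)=\emptyset$. Let $P_{j+1}(\epsilon)=P_j(\epsilon)\cup\{a_j\}$ if $a_j$ is $\epsilon$-independent of $P_j(\epsilon)$, and let $P_{j+1}(\epsilon)=P_j(\epsilon)$ otherwise. With $\mu$ denoting Lebesgue measure, the first diversity score is
$$
w_j(a)=\mu\{\epsilon\in(0,1):\ a\text{ is }\epsilon\text{-independent of }P_j(\epsilon)\}.
$$

A second score is useful when $\lambda$ is small. Call $a$ *ambiguous at step $j$ and level $r$* if some $f,f'\in\mathcal F$ satisfy
$$
\ell_j(f),\ \ell_j(f')\le r,\qquad \max_{i<j}|f(a_i)-f'(a_i)|\le2r,\qquad f(a)-f'(a)>(\lambda-1)r .
$$
Define
$$
v_j(a)=\lambda\,\mu\{r\in(0,1/\lambda):\ a\text{ is ambiguous at step }j\text{ and level }r\}.
$$
Every set we measure is a finite Boolean combination of unions of nondegenerate intervals, and is therefore Borel. Neither score uses a pending response.

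> **Algorithm 1: $\mathrm{OAE\text{-}Core}$**
>
> **Input:** class $\mathcal F$, batch size $b$, penalty $\lambda$, and a choice $\mathrm{Div}=w$ or $\mathrm{Div}=w+v$.
>
> **For** $j=1,2,\dots$:
> - Choose $a_j$ to maximize $U_j(a)+\mathrm{Div}_j(a)$ over $a\notin\{a_1,\dots,a_{j-1}\}$.
> - If $b$ divides $j$, query $\{a_{j-b+1},\dots,a_j\}$ and observe the responses.

### 4.3 The Minimax Regret of Zero Noise Batch Learning

Let $K_m(\rho)$ be the largest number of points in $[-1,1]^m$ with pairwise Euclidean distances greater than $\rho$. Let $D=\sup_{f,f'\in\mathcal F}\|f-f'\|_\infty\le1$. Our main upper bound holds simultaneously for all $T$ and $\omega$.

**Theorem 4.1.** *Suppose $\dim_E(\mathcal F,\alpha)\le d$.*

*(a) For $\rho>0$, Algorithm 1 with $\lambda=1+\rho$ and $\mathrm{Div}=w$ satisfies*
$$\mathrm{Reg}(T)\le(2+\rho)\,\omega n+(2+1/\rho)(d+2b+2\alpha n)+bK_d(\rho).$$
*In particular, for $\eta>0$ and $\rho=\sqrt{2(1+\eta)d}$,*
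$$\mathrm{Reg}(T)\le\big(2+\sqrt{2(1+\eta)d}\big)\,\omega n+3d+(7+1/\eta)b+6\alpha n.\tag{1}$$

*(b) For $\rho\ge1$, Algorithm 1 with $\lambda=3+2\rho$ and $\mathrm{Div}=w+v$ satisfies*
$$\mathrm{Reg}(T)\le(4+2\rho)\,\omega n+11d+37b+21\alpha n+3DK_{2d}(\rho).$$

At the scale $\alpha=1/T^2$ used by Pacchiano et al. (2023), and even at $\alpha=1/T$, we have $\alpha n\le b$. They also allow a scale given by the separation of $\mathcal F$, which we cover in Remark A.7.

The next result shows that (1) is sharp at subexponential horizons and describes what happens afterwards.

**Theorem 4.2.** *Let $\Psi_p=\min\{n,\ d+b+\omega n(1+\sqrt d\,n^{-p/d})\}$.*

*(a) For all $d,b,T,\omega$, we have $c\,\Psi_{20}\le\mathcal R\le C\,\Psi_{1/3}$. The upper bound needs only $\dim_E(\mathcal F,\omega)\le d$.*

*(b) Suppose $d\to\infty$, $\log n=o(d)$, $d+b=o(\sqrt d\,\omega n)$ and $(\sqrt{2d}+1)\omega\le1$. Then*
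$$\mathcal R=(1+o(1))\sqrt{2d}\,\omega n.$$

*(c) For fixed $d$, $b$ and $\omega\in(0,1/2]$, we have $\mathcal R/(\omega n)\to2$ as $T\to\infty$.*

Thus $\mathcal R$ has order $\min\{n,d+b+\sqrt d\,\omega n\}$ when $n\le e^d$, and order $\min\{n,d+b+\omega n\}$ when $n\ge d^{3d/2}$. The algorithm behind part (a) uses $\omega$. The following theorem shows that this is necessary.

**Theorem 4.3.** *Call a learner $(L,\kappa)$-adaptive if, without being told $\omega$, it guarantees $\mathbb E[\mathrm{Reg}(T)]\le L+\kappa\omega n$ for every $\omega$ and every admissible $y_\star$.*

*(a) If $L\ge1$ and $n\ge8L$, there is a class with $\dim_E(\mathcal F,0)\le d$ on which every $(L,\kappa)$-adaptive learner has $\kappa\ge c(1+\sqrt d\,L^{-20/d})$.*

*(b) If $L\ge22d+74b$, every class with $\dim_E(\mathcal F,0)\le d$ has an $(L,\kappa)$-adaptive learner with $\kappa\le C(1+\sqrt d\,L^{-1/(2d)})$.*

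In particular, an adaptive learner with burn-in $e^{\mathcal O(d)}$ has amplification $\Omega(\sqrt d)$ however long the horizon is. The proofs are in Appendix A.

## 5 Conclusion

We have shown that batching costs only an additive $\mathcal O(b)$ in the noiseless problem, and that the cost of misspecification is governed by packings of a $d$-dimensional cube. The minimax amplification is asymptotically $\sqrt{2d}$ at subexponential horizons and tends to $2$ at long ones. We have not determined the constant in the exponent of $n^{-\Theta(1/d)}$, so our bounds can differ by more than a constant factor between these regimes. Our guarantees concern queries only, and we do not claim that Algorithm 1 is computationally efficient. Tractable versions and noisy responses remain open.

## A Theoretical Results

### A.1 Quantifying the Cost of Misspecification

In this section we prove the lower bounds. All instances have arm set $[M]\times[n]$, and all functions depend only on the first coordinate, which we call the *type*. At the start of any round, at least $b$ arms of each type are still unqueried.

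**Lemma A.1.** *Suppose $\dim_E(\mathcal F,0)\le d$, and that $y_i=y_0+\Delta\mathbf 1\{\mathrm{type}=i\}$ is an admissible response for every $i\in[M]$, where $y_0$ and $\Delta\ge0$ are constants. Then $\mathcal R\ge\Delta b(1-1/M)$, and $\mathcal R\ge\Delta q(1-q/M)$ for every positive integer $q\le n$.*

*Proof.* Draw $i$ uniformly. The regret is $\Delta$ times the number of queries whose type is not $i$. The first batch is independent of $i$, which gives the first bound.

For the second, fix the learner's random seed and feed it the constant response $y_0$. Its first $q$ queries cover at most $q$ types. If $i$ is not among them, the learner makes the same first $q$ queries under $y_i$. ∎

For $H\ge2$, an *$(M,H,d)$-needle matrix* is an $M\times M$ matrix with three properties:

- Its diagonal entries equal $H$.
- Its other entries lie in $[0,2]$.
- Its rows, viewed as functions of the column, have Eluder dimension at most $d$ at scale $0$.

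**Proposition A.2.** *Let $H\ge2$ and $M\ge2$. An $(M,H,d)$-needle matrix exists in each of the following cases.*

1. *$M\ge3$ and $H^2\le2d(1-18\delta)$, where $\delta=((\ln M)/d)^{1/3}$.*
2. *$H\le\frac18\sqrt d\,M^{-20/d}$.*

*Proof.* Let $\nu$ be a distribution on $[0,2]$, and let $m,k$ be positive integers with $m+6k\le d$. Put
$$p=\sup_{z\in(\operatorname{supp}\nu)^m}\ \mathbb P_{X\sim\nu^{\otimes m}}\big(\|X-z\|_2^2\le H^2+8\big).$$
We first show that a needle matrix exists whenever
$$M^{m+2k}p^k<1.\tag{2}$$

Draw an $M\times M$ matrix $\xi$ with independent entries from $\nu$. Consider a set $J$ of $m$ columns and a forest with $k$ edges on the row indices. Call this pair *bad* if $\|\xi_i-\xi_{i'}\|_J^2\le H^2+8$ for every edge $\{i,i'\}$.

Root each tree and reveal its rows from the root outwards. This shows that a given pair is bad with probability at most $p^k$. There are at most $M^{m+2k}$ pairs, so by (2) some $\xi$ has no bad pair. Let $G$ be this matrix with its diagonal replaced by $H$.

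Suppose the rows of $G$ admit an $\epsilon$-independent sequence of $m+6k$ columns. These columns are distinct. Also $\epsilon<H$, because all entries lie in $[0,H]$. Let $J$ consist of the first $m$ columns of the sequence.

The last $6k$ columns form an $\epsilon$-independent sequence with the same witnesses. By Lemma A.3 below, these witnesses contain a forest with $k$ edges. Each edge satisfies $\|G_i-G_{i'}\|_J^2\le\epsilon^2<H^2$. Passing from $G$ to $\xi$ changes at most two terms of this sum, and each new term is at most $4$. We have found a bad pair, a contradiction. Hence $G$ is a needle matrix.

It remains to verify (2).

*Case 1.* Let $\nu$ be uniform on $\{0,2\}$, let $k=\lceil\delta d\rceil$, and let $m=d-6k$. Since $\delta d\ge1$,
$$H^2+8\le2d-36\delta d+8\le2d-16\delta d-12\le2m-4\delta d.$$
In particular $m\ge1$. The variable $\|X-z\|_2^2/4$ is binomial with parameters $m$ and $1/2$. Hoeffding's inequality gives $p\le e^{-2\delta^2d^2/m}\le e^{-2\delta^2d}$. Therefore $p^k\le M^{-2d}$, which implies (2).

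*Case 2.* Here $H\ge2$ forces $d\ge256$. Let $\nu$ be uniform on $[0,2]$, let $k=\lfloor d/12\rfloor$, and let $m=6k\ge0.4d$. A ball of radius $\theta$ in $\mathbb R^m$ has volume at most $(2\pi e\theta^2/m)^{m/2}$. Since $H^2+8\le3H^2$,
$$p\le\Big(\frac{3\pi eH^2}{2m}\Big)^{m/2}<M^{-20m/d}\le M^{-8}.$$
As $m+2k=8k$, this implies (2). ∎

The witnesses of an independent sequence can form cycles when $\epsilon>0$. The next lemma shows that a constant fraction of them is nevertheless acyclic.

**Lemma A.3.** *Let $z_1,\dots,z_h$ be $\epsilon$-independent with witnesses $\{f_l,f_l'\}$. The graph on $\mathcal F$ with these $h$ edges contains a forest with more than $h/6$ edges.*

*Proof.* We use two classical facts about the effective resistance $R$ between vertices $u,u'$ of a connected graph with unit edges (Lyons and Peres, 2016, Chapters 2 and 4).

- Adding an edge $uu'$ multiplies the number of spanning trees by $1+R$.
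- Every vertex function $\phi$ satisfies $(\phi(u)-\phi(u'))^2\le R\sum_{\text{edges }xx'}(\phi(x)-\phi(x'))^2$.

Put $g_l=f_l-f_l'$ and $\gamma=\min_l|g_l(z_l)|>\epsilon$, and define
$$E_l=\sum_{l'>l}\frac{g_{l'}(z_l)^2}{g_l(z_l)^2}.$$
Exchanging the order of summation gives $\sum_lE_l\le h\epsilon^2/\gamma^2\le h$.

Insert the edges in the order $h,h-1,\dots,1$, and track the number of maximal spanning forests, which starts at $1$. Let $k\ge1$ be the number of insertions that join two components. These insertions leave the count unchanged.

Any other insertion $l$ multiplies the count by at least $1+1/E_l$. This follows from the two facts with $\phi(f)=f(z_l)$, which also show that $E_l>0$.

Every maximal forest of the final graph has $k$ edges, so the final count is at most $\binom hk$. Suppose $x=k/h\le1/6$. The function $E\mapsto\ln(1+1/E)$ is convex and decreasing, so Jensen's inequality gives
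$$(11/6)^{5h/6}\le(2-x)^{(1-x)h}\le\binom hk\le(e/x)^{xh}\le(6e)^{h/6}.$$
The left side exceeds $e^{h/2}$ and the right side is smaller than $e^{h/2}$, a contradiction. ∎

**Proof of the lower bounds in Theorem 4.2.** We apply Lemma A.1 to three classes. Note that $\mathcal R$ is nondecreasing in $\omega$.

*Indicators.* Let $\mathcal F$ consist of the indicators of $M=d+1$ types. Independence requires $\epsilon<1$, and two indicators that agree on $d$ types are equal. Hence $\dim_E(\mathcal F,0)\le d$. Taking $y_0=0$, $\Delta=1$ and $q=\min\{n,\lceil d/2\rceil\}$ gives
$$\mathcal R\ge\max\{b/2,\ \min\{n,d\}/4\}.\tag{3}$$

*One function.* For $\omega\le1/2$, let $\mathcal F$ contain only the constant $\omega$. Take $y_0=0$, $\Delta=2\omega$ and $q=n$, and let $M\to\infty$. With monotonicity, this gives for every $\omega$
$$\mathcal R\ge\min\{2\omega,1\}\,n.\tag{4}$$
This is the lower bound in part (c).

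*Needles.* Let $G$ be an $(M,H,d)$-needle matrix and suppose $(H+1)\omega\le1$. Let $f_i$ equal $\omega G_{ij}$ on type $j$. With $y_0=\omega$ and $\Delta=H\omega$, we have $\|y_i-f_i\|_\infty\le\omega$. Therefore
$$\mathcal R\ge H\omega n(1-n/M).\tag{5}$$

For part (b), use case 1 of Proposition A.2 with $M=3nd$ and $H=\sqrt{2d(1-18\delta)}$. Since $\delta\to0$, inequality (5) gives $\mathcal R\ge(1-o(1))\sqrt{2d}\,\omega n$.

For part (a), put $Q=\sqrt d\,n^{-20/d}$. If $Q<32$, then (3) and (4) suffice. Otherwise $d\ge1024$, and case 2 applies with $M=2n$ and $H=Q/16$. Using (5) at misspecification $\min\{\omega,1/(H+1)\}$ gives $\mathcal R\ge\frac n2\min\{H\omega,2/3\}$. Together with (3), this proves the claim. ∎

**Proof of Theorem 4.3(a).** Put $H=\frac18\sqrt d\,(10L)^{-20/d}$.

If $H<8$, then $\sqrt d\,L^{-20/d}\le\min\{\sqrt d,\ 64\cdot10^{20/d}\}\le640$. By the proof of Lemma A.1, the one-function instance with $\omega=1/2$ and $M=2n$ forces regret at least $n/2$. Hence $n/2\le L+\kappa n/2$, so $\kappa\ge3/4$, which suffices.

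Now let $H\ge8$. Take an $(M,H,d)$-needle matrix with $M=\lfloor10L\rfloor$, so that $M-1\ge8L$. For $i\in[M]$, let $f_i$ equal $G_{ij}/H$ on each type $j<M$ and $1/2$ on type $M$. Type $M$ is never independent of any set, so this class has Eluder dimension at most $d$.

Under the response $f_M$, the expected regret is at most $L$. Each query outside type $M$ costs at least $1/4$, so the expected number of such queries is at most $4L$. Some type $i<M$ is therefore queried with probability at most $1/2$.

Let $y_\star$ equal $1$ on type $i$ and $f_M$ elsewhere. Then $\|y_\star-f_i\|_\infty\le2/H$. The runs under $y_\star$ and $f_M$ agree until type $i$ is queried. With probability at least $1/2$ this never happens, and the regret is then at least $n/2$. Hence $n/4\le L+2\kappa n/H$, which gives $\kappa\ge H/16$. Finally, $H\ge8$ forces $d\ge20$, so $H\ge\frac1{80}\sqrt d\,L^{-20/d}$. ∎

### A.2 Penalized Optimism and its Properties

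In this section we prove Theorem 4.1 and deduce the remaining upper bounds. We use the following notation:
$$
\Phi_j=U_j(a_j)+\mathrm{Div}_j(a_j),\qquad \Gamma=\sum_{j=1}^n(\Phi_{s(j)}-\Phi_j),
$$
$$
e_j=\sup_{f\in\mathcal F}\big(f(a_j)-y_\star(a_j)-\lambda\ell_j(f)\big)_+ .
$$
The first lemma shows that the scores at the start of a batch exceed the updated scores by only $\mathcal O(b)$ over the whole run.

**Lemma A.4.** *We have $\Gamma\le2b$ if $\mathrm{Div}=w$, and $\Gamma\le3b$ if $\mathrm{Div}=w+v$. Moreover,*
$$\sum_jw_j(a_j)\le d+\alpha n,\qquad \sum_jw_{s(j)}(a_j)\le\sum_jw_j(a_j)+\Gamma.\tag{6}$$
*When $\mathrm{Div}=w+v$, the second inequality also holds with $v$ in place of $w$. Finally,*
$$\mathrm{Reg}(T)\le(1+\lambda)\omega n+\Gamma+\sum_j\mathrm{Div}_j(a_j)+\sum_je_j.\tag{7}$$

*Proof.* The losses $\ell_j$ and the cores grow with $j$. Hence $U_j$, $w_j$ and $v_j$ are pointwise nonincreasing, and each takes values in $[0,1]$. The set of available arms shrinks, so $\Phi_j$ is nonincreasing as well. Telescoping gives
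$$\Gamma\le b\sum_{t=1}^T(\Phi_{(t-1)b+1}-\Phi_{tb})\le b\Phi_1,$$
which proves the bounds on $\Gamma$.

Each core is an $\epsilon$-independent sequence. It has at most $d$ elements when $\epsilon\ge\alpha$, and at most $n$ otherwise. Therefore
$$\sum_jw_j(a_j)=\int_0^1|P_{n+1}(\epsilon)|\,d\epsilon\le d+\alpha n.$$

The arm $a_j$ was available at step $s(j)$, and $U_{s(j)}=U_j$. It follows that
$$\mathrm{Div}_{s(j)}(a_j)-\mathrm{Div}_j(a_j)\le\Phi_{s(j)}-\Phi_j.$$
Each score in $\mathrm{Div}$ contributes a nonnegative amount to the left side. Summing over $j$ gives the second inequality in (6) and its analogue for $v$.

Since $\ell_j(f_\star)\le\omega$, every arm $a$ available at step $s(j)$ satisfies
$$y_\star(a)\le U_{s(j)}(a)+(1+\lambda)\omega\le\Phi_{s(j)}+(1+\lambda)\omega.$$
Since $y_\star\ge0$, we also have $y_\star(a_j)\ge U_j(a_j)-e_j=\Phi_j-\mathrm{Div}_j(a_j)-e_j$. Subtracting and summing over $j$ gives (7). ∎

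We bound the $e_j$ one level at a time. Call $j$ *surprising at level $r>0$* if some $f\in\mathcal F$ satisfies
$$\ell_j(f)\le r\qquad\text{and}\qquad f(a_j)>y_\star(a_j)+\lambda r.$$
This forces $r<1/\lambda$. A given $f$ is a witness at every positive level in the interval $[\ell_j(f),(f(a_j)-y_\star(a_j))/\lambda)$. Hence
$$e_j\le\lambda\,\mu\{r\in(0,1/\lambda):\ j\text{ is surprising at level }r\}.\tag{8}$$

Call $j$ *settled at level $r$* if $\rho r\ge\alpha$ and $a_j$ is $\rho r$-dependent on $P_{s(j)}(\rho r)$. Substituting $\epsilon=\rho r$ and using (6),
$$\sum_j\mu\{r>0:\ j\text{ is not settled at level }r\}\le\frac{d+2\alpha n+\Gamma}{\rho}.\tag{9}$$

The next lemma turns disagreement at a settled query into distance in a cube.

**Lemma A.5.** *Fix a run of the algorithm and a level $r>0$ with $\rho r\ge\alpha$. There is a map $x:\mathcal F\to[-1,1]^d$ with the following property. If $i$ is settled at level $r$, $\ell_i(f)\le r$, $\ell_i(g)\le r$ and $|f(a_i)-g(a_i)|>\rho r$, then $\|x(f)-x(g)\|_2>\rho$.*

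*Proof.* The final core $P_{n+1}(\rho r)$ has at most $d$ arms. Let $x(f)$ list the values of $(f-y_\star)/r$ on these arms, clipped to $[-1,1]$ and padded with zeros.

Let $P=P_{s(i)}(\rho r)$, a subset of the final core. Since $a_i$ is $\rho r$-dependent on $P$, we have $\|f-g\|_P>\rho r$. All arms of $P$ were chosen before step $s(i)$. The bounds on $\ell_i$ therefore show that neither $f$ nor $g$ is clipped on $P$. Thus $\|x(f)-x(g)\|_2\ge\|f-g\|_P/r>\rho$. ∎

**Proof of Theorem 4.1(a).** Fix a level $r$. From each batch that contains a settled and surprising index, choose one such index $j$, with witness $f_j$.

If $i<j$ are chosen, then $i<s(j)$. Hence
$$f_j(a_i)\le y_\star(a_i)+r,\qquad f_i(a_i)>y_\star(a_i)+(1+\rho)r.$$
Also $\ell_i(f_j)\le\ell_j(f_j)\le r$. By Lemma A.5, the points $x(f_j)$ are pairwise more than $\rho$ apart. So at most $K_d(\rho)$ batches contribute, and at most $bK_d(\rho)$ indices are both settled and surprising at level $r$.

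Integrating over $r\in(0,1/\lambda)$ and using (8) and (9),
$$\sum_je_j\le(1+1/\rho)(d+2b+2\alpha n)+bK_d(\rho).$$
Substituting this and (6) into (7) proves the first claim. Inequality (1) follows from Lemma A.6 below. ∎

**Proof of Theorem 4.1(b).** We first bound $V=\sum_jv_j(a_j)$. Fix a level $r$. Consider the settled indices $j$ for which $a_j$ is ambiguous at step $j$, with witnesses $f_j,f_j'$.

For two such indices $i<j$, possibly in the same batch,
$$f_i(a_i)-f_i'(a_i)>(2+2\rho)r,\qquad |f_j(a_i)-f_j'(a_i)|\le2r.$$
Hence either $|f_i(a_i)-f_j(a_i)|>\rho r$ or $|f_i'(a_i)-f_j'(a_i)|>\rho r$. All four functions have $\ell_i\le r$. By Lemma A.5, the points $(x(f_j),x(f_j'))\in[-1,1]^{2d}$ are pairwise more than $\rho$ apart. So there are at most $K_{2d}(\rho)$ such indices.

Ambiguity forces $r<D/(\lambda-1)$. Since $\lambda/\rho\le5$ and $\lambda/(\lambda-1)\le3/2$, integrating and using (9) gives
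$$V\le5(d+3b+2\alpha n)+\tfrac32DK_{2d}(\rho).\tag{10}$$

Next, suppose $j$ is surprising at level $r$ with witness $f$, and $a_j$ is not ambiguous at step $s(j)$ and level $r$. Any $f'$ with $\ell_j(f')\le r$ is within $2r$ of $f$ on all arms chosen before step $s(j)$. Therefore
$$f'(a_j)\ge f(a_j)-(\lambda-1)r>y_\star(a_j)+r.$$
Once this batch is observed, no function has loss at most $r$. No index in a later batch can then be surprising at level $r$. So each level has at most $b$ indices of this kind.

By (8) and Lemma A.4,
$$\sum_je_j\le\sum_jv_{s(j)}(a_j)+b\le V+4b.$$
Inequality (7) now gives $\mathrm{Reg}(T)\le(4+2\rho)\omega n+d+\alpha n+7b+2V$. Substituting (10) completes the proof. ∎

We use two standard packing estimates. The first is the averaging argument of Plotkin (1960).

**Lemma A.6.** *For $\eta>0$, $K_m(\sqrt{2(1+\eta)m})\le1+1/\eta$. For $N\ge1$, $K_m(4\sqrt m\,N^{-1/m})\le N$.*

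*Proof.* Any $k$ points of the cube satisfy
$$\sum_{i<j}\|x_i-x_j\|_2^2=k\sum_i\|x_i\|_2^2-\Big\|\sum_ix_i\Big\|_2^2\le k^2m.$$
At the first distance this gives $(k-1)(1+\eta)\le k$, so $k\le1+1/\eta$.

For the second claim, put $\rho=4\sqrt m\,N^{-1/m}$. If $\rho\ge2\sqrt m$, then $K_m(\rho)=1$. Otherwise, the balls of radius $\rho/2$ around the points are disjoint and lie in a ball of radius $2\sqrt m$. Comparing volumes gives $K_m(\rho)\le(4\sqrt m/\rho)^m=N$. ∎

**Proof of the upper bounds in Theorem 4.2.** For part (b), use (1) with $\alpha=0$ and fixed $\eta$, take the limit, and then let $\eta\to0$. For part (c), use Theorem 4.1(a) with $\alpha=0$ and fixed $\rho$, let $T\to\infty$, and then let $\rho\to0$.

For part (a), the bound $n$ is trivial. Assume $\dim_E(\mathcal F,\omega)\le d$, put $\epsilon_0=2\sqrt d\,\omega$, and choose an $\epsilon_0$-independent sequence $Z$ that cannot be extended. It has at most $d$ arms. Query it first, padding the last batch arbitrarily. This costs at most $d+b$.

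Let $\mathcal F'$ consist of the functions within $\omega$ of $y_\star$ on every arm of $Z$. It contains $f_\star$. Any two of its members satisfy $\|f-f'\|_Z\le\epsilon_0$, and every arm is $\epsilon_0$-dependent on $Z$. Hence $\mathcal F'$ has diameter at most $\epsilon_0$.

Apply Theorem 4.1(b) to $\mathcal F'$ on the remaining arms and rounds, with $\alpha=\omega$ and
$$\rho=\max\{1,\ 4\sqrt{2d}\,n^{-1/(2d+1)}\}.$$
Lemma A.6 gives $K_{2d}(\rho)\le n^{1-1/(2d+1)}$. The total regret is therefore
$$\mathcal O\big(d+b+\omega n+\sqrt d\,\omega\,n^{1-1/(2d+1)}\big).$$
The claim follows because $2d+1\le3d$. ∎

**Proof of Theorem 4.3(b).** Apply Theorem 4.1(b) with $\alpha=0$ and $\rho=\max\{1,\,4\sqrt{2d}\,(L/6)^{-1/(2d)}\}$. Lemma A.6 gives $K_{2d}(\rho)\le L/6$. The burn-in is at most $11d+37b+L/2\le L$, and the amplification is $\kappa=4+2\rho$. ∎

**Remark A.7 (separated classes).** Suppose $\alpha<\inf_{f\ne f'}\|f-f'\|_\infty$. Then the terms $\alpha n$ in Theorem 4.1 can be removed at an additive cost of $d+b$.

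First query an $\alpha$-independent sequence $Z$ that cannot be extended. Include its responses in every loss $\ell_j$, and use $Z$ as the core at all scales $\epsilon<\alpha$. At those scales, $\|f-f'\|_Z\le\epsilon$ implies $\|f-f'\|_\infty\le\alpha$, and hence $f=f'$. Every arm is thus $\epsilon$-dependent on an observed core of at most $d$ arms. The proofs above then apply with $\alpha$ replaced by $0$.
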